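# The Price of Nesting in Discretely Convex Incremental Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incremental problem, the elements of a solution are added one at a time. We study the *latency* of an ordering, the total amount by which its prefixes fall short of the final value. For the discretely convex valuations of Goemans and Unda, we determine how much is lost because the prefixes must be nested. The worst ratio between the optimal latency and the bound obtained by optimizing each stage separately is exactly $\kappa=1.7955\ldots$, where $2\kappa\ln 2\kappa=2\kappa+1$. An ordering within this factor can be found with an oracle for smallest completions, and in polynomial time for matchings, matroid intersection and stable sets in claw-free graphs. Over the whole axiomatic class, no algorithm making subexponentially many calls to this oracle has a better approximation ratio. For $n$ disjoint copies of an instance, the worst ratio tends to $\beta=1.5441\ldots$ as $n\to\infty$, and this bound is tight for bipartite matchings. For matching instances in general, we only place the worst ratio between $\beta$ and $\kappa$.

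## 1 Introduction

A network that is built one link at a time delivers less than its final capacity until the work is done. A planner wants to keep this lost service small. The difficulty is that the cheapest way to reach one level of service need not be part of the cheapest way to reach the next.

Goemans and Unda [4] model this with a ground set $E$ of $q$ elements and a valuation $v$ on its subsets. Their axioms are as follows.

- **(A1)** The values of $v$ are nonnegative integers.
- **(A2)** Adding one element increases $v$ by 0 or 1.
- **(A3)** Each integer $k$ between $v(\emptyset)$ and $v(E)$ is the value of a set of size at most $k$.
- **(A4)** *Discrete convexity.* If $\ell=v(C)-v(A)\ge2$, some set $B$ has $v(B)=v(A)+1$ and $|B|-|A|\le(|C|-|A|)/\ell$. When $A\subseteq C$, one can take $A\subseteq B\subseteq C$.

Write $m=v(\emptyset)$ and $r=v(E)-m$, and assume $r\ge1$. The *level* of a set $F$ is $v(F)-m$, and its *deficit* is $v(E)-v(F)$. For an ordering $\sigma$ of $E$, let $F_t$ be the set of its first $t$ elements, and let $d_i$ be the first time at which it reaches level $i$. The objective maximized in [4] is

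$$\sum_{t=0}^q v(F_t)=(q+1)v(E)-L(\sigma),\qquad\text{where}\quad L(\sigma)=\sum_{t=0}^q\bigl(v(E)-v(F_t)\bigr)=\sum_{i=1}^r d_i .$$

We call $L(\sigma)$ the *latency* and denote its minimum by $L^*$. If $c_i$ is the smallest size of a set of level at least $i$, then

$$L^*\ \ge\ \sum_{i=1}^r c_i . \tag{1}$$

The main theorem of [4] uses (1) to show that the algorithm Quickest-To-Ultimate achieves more than $0.9055$ of the maximum. This ratio owes much to the term $(q+1)v(E)$, which no ordering affects. On the latency itself, the same algorithm can be off by a factor approaching $(r+1)/2$ (Section 3.1).

We therefore ask how large the ratio between the two sides of (1) can be, and how well $L^*$ can be approximated. Both questions have the same answer. Let $\mu=3.5911\ldots$ be the root of $\mu\ln\mu=\mu+1$, and put

$$\kappa=\mu/2=1.7955\ldots$$

Algorithms access $v$ through a *completion oracle*. Given $A\subseteq C$ and $i$, the call $\mathrm{Comp}(A,C,i)$ returns a smallest set $B$ of level at least $i$ with $A\subseteq B\subseteq C$, or reports that there is none. Ties are broken arbitrarily. This oracle can evaluate $v$, and it can carry out every step of both algorithms discussed in [4].

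▶ **Theorem 1.** *If $v$ satisfies (A1), (A2), and (A4) for pairs $A\subseteq C$, then Algorithm 1 makes $O(r)$ oracle calls and returns an ordering with $L(\sigma)\le\kappa\sum_i c_i$. It runs in polynomial time for matchings, matroid intersection, stable sets in claw-free graphs, and unit-capacity flows.*

Our main result is that this cannot be improved under the axioms, even by an algorithm that is compared with $L^*$ itself.

▶ **Theorem 2.** *For every $\delta>0$ there is $\alpha>0$ such that, for infinitely many $q$, the following hold among valuations on $q$ elements satisfying (A1)–(A4).*

*(a) Some valuation has $L^*\ge(\kappa-\delta)\sum_i c_i$.*

*(b) For every randomized algorithm making at most $2^{\alpha q}$ oracle calls, there are a valuation and a completion oracle for it on which the expected latency is at least $(\kappa-\delta)L^*$.*

The price is lower when an instance has many identical parts, since the parts can be upgraded out of step with one another. The *$n$-fold sum* of $v$ is defined on $n$ disjoint copies of $E$ by adding the values of the copies. Put

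$$\beta=\min_{y>1}\frac{y-1}{\ln^2y}=1.5441\ldots$$

▶ **Theorem 3.** *(a) The $n$-fold sum of a valuation satisfying (A1)–(A4) has $L^*\le(1+1/n)\,\beta\sum_i c_i$, where $L^*$ and the $c_i$ refer to the sum.*

*(b) For every $\delta>0$ there is a bipartite matching instance whose $n$-fold sum has $L^*\ge(\beta-\delta)\sum_i c_i$ for every $n\ge1$.*

The valuations in Theorem 2 are built directly from the axioms. For bipartite matchings, Theorems 1 and 3 place the worst ratio in (1) in the interval $[\beta,\kappa]$, and we do not determine it further.

The latency and the bound (1) appear in the work of Kalinowski, Matsypura and Savelsbergh [7] on flows, but their guarantees concern the maximization objective. The earlier guarantees that we know to apply to the latency are generic. One is the factor 4 for greedy min-sum ordering [2, 6]. The other is the factor $e$ in Unda's thesis [12] for general incremental minimization. A different line of work, such as [1], compares values at each time rather than summing over time.

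Algorithm 1 is the Quickest-To-Target scheme of [7], where the targets were left as an input. We choose them by the shortest-path method that Goemans and Kleinberg [3] introduced for the minimum latency problem. The constant $\mu$ is theirs, and the analysis by a randomly shifted geometric sequence is standard in that area. Hiding a random set from an oracle is also a standard device; see [11]. The main new work is to construct valuations that obey (A4) exactly, hide a nearly perfect nested solution, and leave nothing better than Quickest-To-Target to an algorithm that misses it.

Sections 2–4 prove Theorem 1, Section 5 proves Theorem 2, and Section 6 proves Theorem 3.

## 2 Problems in this Framework

### 2.1 Matchings, matroid intersection and claw-free graphs

In these problems there is an independence system on $E_0\cup E$, where $E_0$ consists of *old* elements and $E$ of *new* ones. The value $v(F)$ is the largest size of an independent subset of $E_0\cup F$. Let $P$ be the convex hull of the independent sets. It is shown in [4] that the axioms hold, and that $P\cap\{x:\sum_e x_e=k\}$ is integral for every integer $k$.

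To compute $\mathrm{Comp}(A,C,i)$, take $k=m+i$, restrict to the face where $x$ vanishes on $E\setminus C$, and minimize $x(C\setminus A)$. Then add to $A$ the new elements of an optimal vertex. Linear optimization over $P$ takes polynomial time in all three cases [8, 9, 10]. By the equivalence of optimization and separation [5], so does this computation.

### 2.2 Unit-capacity flows

Let $v(F)$ be the maximum $s$–$t$ flow in $E_0\cup F$, with all capacities equal to 1. Then (A1) and (A2) hold, and a completion is a minimum cost flow.

For $A\subseteq C$, combine maximum flows for $A$ and $C$ with weights $1-1/\ell$ and $1/\ell$. The result has value $v(A)+1$, and its total flow on $C\setminus A$ is at most $|C\setminus A|/\ell$. Integrality of minimum cost flows now gives (A4) for this pair (compare [7, Lemma 4]).

### 2.3 Shift graphs

We use the following bipartite matching instances twice. Fix positive integers $h>r$ and $w_0,\dots,w_{r-1}$. Take left and right vertices numbered $1,\dots,h$. For $0\le k\le r$ and $x+k\le h$, join left vertex $x$ to right vertex $x+k$ by a *link of shift $k$*.

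Each link of shift $r$ is an old edge. A link of shift $k<r$ is a path in which $w_k$ new edges alternate with $w_k-1$ old edges. A link is *built* once all its new edges are present.

A matching contains $w_k$ edges of such a path only if it takes all the new edges, and then it covers both ends. Otherwise it contains at most $w_k-1$, and the old edges achieve this without covering either end. So, up to an additive constant, $v(F)$ is the size of a largest matching of built links. This size is $h-r$ initially and $h$ at the end.

The total shift of a matching of $h-u$ links equals the sum of its unmatched left vertices minus the sum of its unmatched right vertices. Hence

$$\text{a matching of } h-u \text{ links has total shift at most } u(h-u). \tag{2}$$

## 3 Quickest-To-Target for Incremental Problems

The algorithm selects a few levels as targets. It finds a cheapest extension of its current set that reaches the next target, and adds that extension greedily.

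---

**Algorithm 1:** Quickest-To-Target with shortest-path targets

1. Compute $c_j=|\mathrm{Comp}(\emptyset,E,j)|$ for $j=1,\dots,r$.
2. For $0\le i<j\le r$, give the arc $(i,j)$ length $c_j\bigl(r-\frac{i+j-1}{2}\bigr)$. Find a shortest path from $0$ to $r$.
3. Set $F=\emptyset$.
4. For each arc $(i,j)$ of the path, in order:
   - set $C=\mathrm{Comp}(F,E,j)$;
   - for $k=i+1,\dots,j$, set $F=\mathrm{Comp}(F,C,k)$.
5. Output the elements in the order in which they entered $F$, followed by the rest.

---

Quickest-To-Ultimate corresponds to the path with the single arc $(0,r)$.

### 3.1 Bad instance for Quickest-To-Ultimate

Take a shift graph with $r\ge2$, with $r$ dividing $h$, and with $w_1=\dots=w_{r-1}=1$. By (2), the only perfect matching of links has shift 0, so Quickest-To-Ultimate builds exactly those links.

Together with the links of shift $r$, they form $r$ disjoint paths. Each path gains one unit only when all its $h/r$ links of shift 0 are built. The latency is therefore $hw_0(r+1)/2$. Building the links of shift 1 first gives latency at most $rh+hw_0$. As $w_0$ grows, the ratio of these two quantities tends to $(r+1)/2$.

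## 4 Analysis

By (A2) and minimality, each completion in Algorithm 1 has exactly the requested level. We call the work done for one arc a *phase*.

▶ **Lemma 4.** *In the phase of arc $(i,j)$, level $k$ is reached after at most $c_j(k-i)/(j-i)$ additions, for $i<k\le j$.*

*Proof.* Let $\rho_k$ be the size of $C\setminus F$ when $F$ has level $k$. The union of $F$ with an optimal set for level $j$ has level at least $j$, so $\rho_i\le c_j$.

The step from level $k$ to $k+1$ adds at most $\rho_k/(j-k)$ elements. This is trivial if $j-k=1$, and follows from (A4) otherwise. Induction gives $\rho_k\ge\rho_i(j-k)/(j-i)$, and the number of additions is $\rho_i-\rho_k$. ◀

The next lemma is the bound of Goemans and Kleinberg [3], adapted to our arc lengths. Its proof is in the appendix.

▶ **Lemma 5.** *For $0\le c_1\le\dots\le c_r$, the shortest path in Algorithm 1 has length at most $\kappa\sum_j c_j$.*

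*Proof of Theorem 1.* The phase of arc $(i,j)$ delays each of the last $r-j$ levels by at most $c_j$. By Lemma 4, its total contribution to $\sum_k d_k$ is at most

$$c_j(r-j)+c_j\sum_{k=i+1}^j\frac{k-i}{j-i}=c_j\Bigl(r-\frac{i+j-1}2\Bigr).$$

This is the length of the arc, so Lemma 5 gives the guarantee. Section 2 gives the running times. ◀

## 5 Lower Bound for All Algorithms

A *profile* is a sequence of integers $0=a_0<a_1<\dots<a_r$ with strictly increasing differences. Let $\Lambda(a)$ be the length of a shortest path from $0$ to $r$ when each arc $(i,j)$, $i<j$, has length $a_j\bigl(r-\frac{i+j}2\bigr)$. The following lemma is also proved in the appendix.

▶ **Lemma 6.** *For every $r\ge20$ there is a profile with*
$$\frac{\Lambda(a)}{\sum_j a_j}\ge\kappa\,\frac{\ln(r+1)-3}{1+\ln r}.$$

Given a profile, we construct two valuations $v^\circ$ and $v$ whose $c_i$ are nearly proportional to $a_i$. Every ordering is bad for $v^\circ$. The valuation $v$ adds a hidden nested solution. The two are hard to tell apart because $v^\circ$ already offers a substitute for every way of using the hidden solution, at no greater cost.

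### 5.1 The valuations

Fix $\varepsilon\le1/(4a_r)$ with $1/\varepsilon$ an integer. Put
$$\eta=\varepsilon/r^2,\qquad n=5ra_r/\eta,\qquad J=(2na_r+1)/\varepsilon .$$
For $z\in\{0,\dots,r\}^n$, define
$$a(z)=\sum_{p=1}^n a_{z_p},\qquad \pi_k(z)=\frac{|\{p:z_p\ge k\}|}{n}\quad(1\le k\le r).$$
A *draw from $z$* is the level $z_p$ for a uniformly random $p$. It is at least $k$ with probability $\pi_k(z)$. Let $Z$ be the set of nonzero vectors $z$.

All of these are constants. The growing parameter is $N$, a multiple of $|Z|/\varepsilon$. Put
$$K=\varepsilon N/|Z|,\qquad T=\varepsilon^{-2}N\prod_{z\in Z}a(z).$$
Note that $nNa_r\le\varepsilon^2T$.

The ground set is the disjoint union of a *store* $E_z$ of size $2T$ for each $z\in Z$, and a set $H$ of size $2^JT$. Thus $q$ is a constant multiple of $N$.

For $p=1,\dots,n$, choose a *hidden chain* $R_{p,1}\subset\dots\subset R_{p,r}$, with the sets $R_p=R_{p,r}$ pairwise disjoint. The set $R_{p,j}$ consists of:

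- the *key* of $p$, which has $K$ elements in every store and does not depend on $j$;
- $(1+\varepsilon)Na_j$ elements of $H$.

In particular $|R_{p,j}|\le(1+2\varepsilon)Na_j$. Let $z(F)$ be the vector whose $p$-th entry is the largest $j$ with $R_{p,j}\subseteq F$, or 0 if there is none.

For $\pi\in[0,1]$ and $x\ge0$, let
$$\psi(\pi,x)=(1-\pi)^{\lfloor x\rfloor}\bigl(1-\pi(x-\lfloor x\rfloor)\bigr),$$
with $0^0=1$. As a function of $x$, it is convex and nonincreasing, with slopes at least $-\pi$. It satisfies $\psi(\pi,x+1)=(1-\pi)\psi(\pi,x)$. Writing $x_+=\max(x,0)$, define

$$S_k(F)=\prod_{z\in Z}\psi\Bigl(\pi_k(z),\frac{|F\cap E_z|}{Na(z)}\Bigr),\qquad U(F)=\Bigl(1-\frac{|F|}T\Bigr)_+\sum_{k=1}^r\bigl(1-\pi_k(z(F))\bigr)S_k(F).$$

Informally, every $Na(z)$ elements of $E_z$ buy one draw from $z$, and the hidden chains give one draw from $z(F)$. The sum over $k$ is the expected deficit of the best draw.

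We round $U$ using the thresholds $g_i=(r-i)(1+\eta i)$, and set
$$v(F)=q+\max\{i\in\{0,\dots,r\}:U(F)\le g_i\}.$$
Define $U^\circ$ and $v^\circ$ in the same way, with $z(F)$ replaced by $0$. Then $v^\circ\le v$, and $v^\circ$ does not depend on the hidden chains. Direct calculation gives

$$r-i\le g_i\le\min\{r-i+\varepsilon,\ (1+\varepsilon)(r-i)\}, \tag{3}$$
$$g_i-g_{i+1}\ge1-\varepsilon>\eta,\qquad g_i-g_{i+\ell}=\ell\bigl(g_i-g_{i+1}+\eta(\ell-1)\bigr). \tag{4}$$

### 5.2 Discrete convexity

▶ **Lemma 7.** *Both $v$ and $v^\circ$ satisfy (A1)–(A4), and both have $c_i\le nNa_i$.*

*Proof.* We give the proof for $v$. It applies verbatim to $v^\circ$ with $z(F)=0$.

*Small steps.* Let $X$ be a single element or a subset of one $R_p$, so $|X|\le2Na_r$. Adding $X$ changes $\pi_k(z(F))$ by at most $1/n$. Each element of $X$ changes $(1-|F|/T)_+$ by at most $1/(nN)$. It also changes $S_k$ by at most $1/(nN)$, because $a(z)\ge n\pi_k(z)$. All factors lie in $[0,1]$, so

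$$0\le U(F)-U(F\cup X)\le r(1+4a_r)/n\le\eta. \tag{5}$$

Together with (4), this proves (A2). We have $U(\emptyset)=r$ and $U(E)=0$, so $m=q$ and the top level is $r$. Axiom (A1) is clear, and (A3) follows from (A2) and $m=q$.

*Nested pairs.* Let $A\subseteq C$ have levels $i$ and $i+\ell$, with $\ell\ge2$. Partition $C\setminus A$ into its nonempty intersections with the sets $R_p$ and the remaining singletons. Regard each factor in $U$ as a function of the collection of parts added to $A$.

Each factor is nonnegative and nonincreasing. It also has *diminishing decrements*: the decrease caused by a part does not grow when other parts are added first. Indeed, $\pi_k(z(F))$ is additive over the parts, and the other factors are convex nonincreasing functions of additive counts. These three properties are preserved by sums and products, so $U$ has them too.

Add the parts greedily, in order of largest current decrease of $U$ per element. These rates are nonincreasing. Stop at the first set $B$ with $U(B)\le g_{i+1}$. By (5), $U(B)>g_{i+1}-\eta$, so $B$ has level exactly $i+1$. Moreover,

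$$\frac{|B\setminus A|}{|C\setminus A|}\le\frac{U(A)-U(B)}{U(A)-U(C)}\le\frac{U(A)-g_{i+1}+\eta}{U(A)-g_{i+\ell}}\le\frac{g_i-g_{i+1}+\eta}{g_i-g_{i+\ell}}\le\frac1\ell .$$

The third inequality uses $U(A)\le g_i$ and $g_{i+1}-\eta\ge g_{i+\ell}$. The fourth uses (4). This proves (A4) for nested pairs.

*The values $c_i$.* Any $nNa_i$ elements of the store indexed by $(i,\dots,i)$ make $S_1,\dots,S_i$ vanish. By (3), $c_i\le nNa_i$.

Conversely, let $F$ have level at least $i\ge1$ and size at most $nNa_r\le\varepsilon^2T$. Take one draw from $z(F)$. For each $z\in Z$, with $x=|F\cap E_z|/(Na(z))$, take $\lfloor x\rfloor$ draws from $z$, and one more with probability $x-\lfloor x\rfloor$. Make all choices independently, and let $Y$ be the largest draw.

Then $\Pr(Y<k)=(1-\pi_k(z(F)))S_k(F)$. Hence
$$r-\mathbb E Y\le U(F)+\varepsilon^2r\le r-i+2\varepsilon .$$
Bound $a_Y$ by the sum of the $a$-values of all draws. Since $|F\cap H|\ge Na(z(F))$, we obtain
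$$\mathbb E\,a_Y\le\frac{a(z(F))}n+\sum_{z\in Z}\frac{|F\cap E_z|}{nN}\le\frac{|F|}{nN}.$$
The linear interpolation of $a$ is convex and increasing, with slopes at most $a_r$. Jensen's inequality therefore gives $\mathbb E\,a_Y\ge a_i-2\varepsilon a_r$. Thus
$$nN(a_i-2\varepsilon a_r)\le c_i\le nNa_i .$$
The second differences of $a$ are at least 1, and $4\varepsilon a_r\le1$. So $c_0,\dots,c_r$ is convex.

*Other pairs.* If $A$ and $C$ have levels $i$ and $i+\ell$, take for $B$ an optimal set for level $i+1$. Its level is exactly $i+1$ by (A2), and
$$|B|=c_{i+1}\le(1-1/\ell)c_i+c_{i+\ell}/\ell\le|A|+(|C|-|A|)/\ell .\qquad ◀$$

### 5.3 Orderings without the hidden chains

▶ **Lemma 8.** *Every ordering satisfies*
$$\sum_{0\le t<\varepsilon T}\bigl(v^\circ(E)-v^\circ(F_t)\bigr)\ge(1-3\varepsilon)\,nN\Lambda(a).$$

*Proof.* Let $W=\sum_kS_k$. We first show that every ordering $\sigma$ has

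$$\sum_{t=0}^qW(F_t)\ge nN\Lambda(a). \tag{6}$$

Cut each store $E_z$ into *lots* of $Na(z)$ elements, consecutive in the order that $\sigma$ induces on the store. Independently for every lot $G\subseteq E_z$, choose two independent random variables: the position $\tau_G$ in $\sigma$ of a uniform element of $G$, and a draw $Y_G$ from $z$. Let
$$I_G=\max\{Y_{G'}:\tau_{G'}<\tau_G\},$$
with $I_G=0$ if this set is empty. Then $I_G$ is independent of $Y_G$.

Suppose that the $s$-th element of $G$ is in position $t+1$. The definition of $\psi$ gives
$$S_k(F_t)=\Pr(I_G<k\mid\tau_G=t+1)\,\Bigl(1-\pi_k(z)\frac{s-1}{|G|}\Bigr).$$
Both factors are nonincreasing in $s$. By Chebyshev's sum inequality, the terms of (6) that immediately precede the elements of $G$ add up to at least
$$|G|\sum_{k=1}^r\Pr(I_G<k)\Bigl(1-\frac{\pi_k(z)}2\Bigr)=nN\;\mathbb E[a_{Y_G}]\;\mathbb E\Bigl[r-I_G-\frac{(Y_G-I_G)_+}2\Bigr].$$
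The last bracket is nonnegative and nonincreasing in $Y_G$, while $a_{Y_G}$ is increasing in $Y_G$. A second use of Chebyshev's inequality bounds this expression below by
$$nN\;\mathbb E\Bigl[\mathbf 1_{Y_G>I_G}\;a_{Y_G}\Bigl(r-\frac{I_G+Y_G}2\Bigr)\Bigr].$$

The pairs $(I_G,Y_G)$ with $Y_G>I_G$, listed in order of $\tau_G$, are the arcs of a path starting at 0. The path ends at $r$, since every draw from $(r,\dots,r)$ equals $r$. Summing over the lots proves (6).

Now apply (6) to an ordering that follows $\sigma$ for $\varepsilon T$ steps and then takes $nNa_r$ unused elements of the store indexed by $(r,\dots,r)$. After those elements, $W$ vanishes. Since $W$ is nonincreasing and $nNa_r\le\varepsilon^2T$,
$$nN\Lambda(a)\le\sum_{t<\varepsilon T}W(F_t)+nNa_rW(F_{\varepsilon T})\le(1+\varepsilon)\sum_{t<\varepsilon T}W(F_t).$$
For $t<\varepsilon T$, inequality (3) shows that the deficit of $F_t$ under $v^\circ$ is at least
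$$\frac{U^\circ(F_t)}{1+\varepsilon}\ge\frac{1-\varepsilon}{1+\varepsilon}\,W(F_t).$$
The lemma follows from $(1-\varepsilon)/(1+\varepsilon)^2\ge1-3\varepsilon$. ◀

### 5.4 Hiding the chains

Choose the hidden chains uniformly at random, and let $R=H\cap\bigcup_pR_p$. Call a query $(A,C,i)$ *harmless* if both of the following hold.

- **(H1)** If $|C\cap E_z|<T$ for some $z\in Z$, then $C$ contains no key.
- **(H2)** If $|A|<T$, then $|A\cap R|<\varepsilon N$.

Fix a query. A key has $K$ random elements in each store of size $2T$, so (H1) fails with probability at most $n2^{-K}$. If $|A|<T$, then $A$ contains less than a $2^{-J}$ fraction of $H$. A union bound over subsets of $R$ shows that (H2) fails with probability at most
$$2^{|R|}\,2^{-J\varepsilon N}\le2^{2nNa_r-J\varepsilon N}=2^{-N}.$$

▶ **Lemma 9.** *A correct answer to a harmless query for $v^\circ$ is also correct for $v$.*

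*Proof.* We have $v^\circ\le v$. So it suffices to find, for each $B$ with $A\subseteq B\subseteq C$, a set $B^\circ$ between $A$ and $C$ with $|B^\circ|=|B|$ and $U^\circ(B^\circ)=U(B)$.

If $|B|\ge T$ or $z(B)=0$, take $B^\circ=B$. Otherwise put $z=z(B)$. Then $C$ contains a key, so $|C\cap E_z|\ge T$ by (H1). The set $B$ contains at least $(1+\varepsilon)Na(z)$ elements of $R$. By (H2), at least $Na(z)$ of them lie outside $A$.

Replace $Na(z)$ of these by elements of $(C\cap E_z)\setminus B$, and call the result $B^\circ$. There are enough such elements because
$$|B\cap E_z|\le|B|-Na(z)<T-Na(z).$$
The exchange multiplies each $S_k$ by $1-\pi_k(z)$. Hence $U^\circ(B^\circ)=U(B)$. ◀

*Proof of Theorem 2.* By Lemma 6, choose a profile with $\Lambda(a)/\sum_ja_j>\kappa-\delta/2$. Then choose $\varepsilon$ small enough. Part (a) follows from Lemmas 7 and 8, applied to $v^\circ$.

For (b), fix a completion oracle for $v^\circ$. Let the oracle for $v$ return the same answer whenever that answer is correct. Fix the algorithm's random bits and run it on $v^\circ$, where we may assume that it stops within its budget of calls. Its queries and its output $\sigma$ are independent of the hidden chains.

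With probability at least
$$1-(2^{\alpha q}+1)(n2^{-K}+2^{-N}),$$
all queries are harmless and the prefix $F_{\varepsilon T}$ of $\sigma$ contains fewer than $\varepsilon N$ elements of $R$. Both $K$ and $N$ are linear in $q$. So this probability exceeds $1-\varepsilon$ when $\alpha$ is small and $N$ is large.

In that event the algorithm also outputs $\sigma$ on $v$, by Lemma 9. Furthermore, $z(F_t)=0$ for $t\le\varepsilon T$, so $v$ and $v^\circ$ agree on these prefixes. Lemma 8 now bounds the latency under $v$. Averaging over the random bits, some fixed choice of chains gives expected latency at least $(1-4\varepsilon)nN\Lambda(a)$.

On the other hand, the sets $\bigcup_pR_{p,j}$ for $j=1,\dots,r$ are nested. The $j$-th has level at least $j$ and size at most $(1+2\varepsilon)nNa_j$. Hence $L^*\le(1+2\varepsilon)nN\sum_ja_j$. The ratio is at least $\kappa-\delta$ for small $\varepsilon$. ◀

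## 6 Disjoint Copies and Bipartite Matchings

The minimum defining $\beta$ is attained at the unique root $\lambda=4.9215\ldots$ of $\lambda\ln\lambda=2(\lambda-1)$ with $\lambda>1$. It follows that $\lambda/\ln\lambda=2\beta$ and $(\lambda-1)/\lambda^2=1/(4\beta)$.

### 6.1 Staggering the copies

*Proof of Theorem 3(a).* Let $r$ and $c_i$ refer to one copy. Let $b(u)$ be the piecewise linear function with $b(r-i)=c_i$ for $0\le i\le r$, and $b(u)=0$ for $u\ge r$. Put $\Gamma=\int_0^\infty b$.

By (A4), the $c_i$ form a convex sequence [4, Lemma 4]. So reaching level $i$ in the sum takes at least $n\,b(r-i/n)$ elements. Summing over $i$, the right side of (1) for the sum is at least $n^2\Gamma$.

Give each copy $p$ an independent uniform offset $\xi_p\in[0,1)$. Give it one *job* for each parameter $\theta=\lambda^{k+\xi_p}$, $k\in\mathbb Z$. The job independently rounds $\theta$ to $D\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ with mean $\theta$. It then adds to copy $p$ an optimal set for deficit at most $D$, which is empty if $D\ge r$. This set has expected size $b(\theta)$.

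Execute all jobs in order of decreasing parameter. Jobs with $\theta\ge r$ are empty, and almost surely every copy reaches deficit 0 after finitely many further jobs.

Consider the start of a job with parameter $\theta$. Its own copy has executed the job with parameter $\lambda\theta$, so that copy has expected deficit at most $\lambda\theta$. Each other copy has executed a job with parameter $\theta\lambda^\xi$, where $\xi$ is uniform in $(0,1]$. Its expected deficit is thus at most $\theta(\lambda-1)/\ln\lambda$. These deficits are independent of the rounding of the current job.

The parameters of one copy have intensity $d\theta/(\theta\ln\lambda)$. Therefore the expected latency is at most
$$n\int_0^\infty b(\theta)\Bigl(\lambda\theta+(n-1)\,\theta\,\frac{\lambda-1}{\ln\lambda}\Bigr)\frac{d\theta}{\theta\ln\lambda}=n(n+1)\,\beta\,\Gamma .$$
Dividing by $n^2\Gamma$ proves the claim. ◀

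### 6.2 Bad instance for every ordering

We need the inequality

$$y\ln y-y+1\le\frac{y^2}{4\beta}\qquad(y\ge1). \tag{7}$$

The left side divided by $y^2$ vanishes at 1 and at infinity. Its only critical point in between is $\lambda$, where it equals $(\lambda-1)/\lambda^2$. This proves (7).

*Proof of Theorem 3(b).* Take $n$ copies of the shift graph with $h=r^2$ and $w_k=\lceil r^2/(k+1)\rceil$. Building all links of shift $k$ gives deficit at most $nk$. Grouping the levels in blocks of $n$, we get

$$\sum_ic_i\le n^2h\sum_{k=0}^{r-1}w_k\le n^2hr^2(\ln r+2). \tag{8}$$

Fix an ordering. For $1\le u<r$, let $F^u$ be its shortest prefix of deficit at most $nu$. These prefixes shrink as $u$ grows. For a link $e$ of shift $k_e<r$, let $u_e$ be the largest $u$ such that $e$ is built in $F^u$, or 0 if there is none.

Each of the $n$ deficits $n(u-1)+1,\dots,nu$ takes at least $|F^u|$ steps to reach. Hence

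$$L(\sigma)\ge n\sum_{u=1}^{r-1}|F^u|\ge nr^2\sum_e\frac{u_e}{k_e+1}. \tag{9}$$

Let $3\le u\le r/2$. The links built in $F^u$ contain a matching of exactly $n(h-u)$ links. Apply (2) in each copy and use the concavity of $x(h-x)$. This shows that the average shift of the matching is at most $u$. Links of shift $r$ have $2u-3-r<0$, so
$$\sum_{e:\,u_e\ge u}(2u-3-k_e)_+\ge n(h-u)(u-3).$$

Multiply by $\frac1{u(u-1)}=\int_{u-1}^u x^{-2}\,dx$ and sum over $u$. Put $y=2u_e/(k_e+1)$. Link $e$ contributes nothing if $y\le1$. Otherwise, by (7), it contributes at most
$$\int_0^{u_e}\frac{(2x-k_e-1)_+}{x^2}\,dx=2\Bigl(\ln y-1+\frac1y\Bigr)\le\frac{u_e}{\beta(k_e+1)} .$$
Combining this with (9) gives
$$L(\sigma)\ge\beta\,n^2r^2(h-r)\sum_{3\le u\le r/2}\frac{u-3}{u(u-1)}=\beta\,n^2r^2(h-r)\bigl(\ln r-O(1)\bigr).$$
The ratio of this bound to (8) does not depend on $n$, and it tends to $\beta$ as $r\to\infty$. ◀

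## References

1. A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 191:953–979, 2022.
2. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40:219–234, 2004.
3. M. X. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming*, 82:111–124, 1998.
4. M. X. Goemans and F. Unda. Approximating incremental combinatorial optimization problems. In *APPROX/RANDOM 2017*, LIPIcs 81, 6:1–6:14, 2017.
5. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
6. F. Happach, L. Hellerstein, and T. Lidbetter. A general framework for approximating min sum ordering problems. arXiv:2004.05954.
7. T. Kalinowski, D. Matsypura, and M. W. P. Savelsbergh. Incremental network design with maximum flows. *European Journal of Operational Research*, 242:51–62, 2015. arXiv:1312.6447.
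8. G. J. Minty. On maximal independent sets of vertices in claw-free graphs. *Journal of Combinatorial Theory, Series B*, 28:284–304, 1980.
9. D. Nakamura and A. Tamura. A revision of Minty's algorithm for finding a maximum weight stable set of a claw-free graph. *Journal of the Operations Research Society of Japan*, 44:194–204, 2001.
10. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
11. Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40:1715–1737, 2011.
12. F. T. Unda Surawski. *Combinatorial Incremental Problems*. PhD thesis, MIT, 2018.

## A Bounds on Shortest Paths

*Proof of Lemma 5.* Put $b_u=c_{r-u}$ for integers $0\le u<r$, and $b_u=0$ for $u\ge r$. Choose $\xi$ uniformly in $[0,1)$, and consider the points $\theta=\mu^{k+\xi}$, $k\in\mathbb Z$. Take the path that visits node 0 and the nodes $r-\lfloor\theta\rfloor$ for $\theta<r$.

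Charge the arc entering node $r-u$ to the largest point $\theta$ with $\lfloor\theta\rfloor=u$. This point satisfies $\mu\theta\ge1$, and the arc has length at most $b_u(u+\lfloor\mu\theta\rfloor+1)/2$. The expected length of the path is therefore at most

$$\frac1{2\ln\mu}\int_{1/\mu}^\infty b_{\lfloor\theta\rfloor}\bigl(\lfloor\theta\rfloor+\lfloor\mu\theta\rfloor+1\bigr)\frac{d\theta}\theta . \tag{10}$$

We claim that the integral is at most $(1+\mu)\sum_ub_u$. Since $b$ is nonincreasing, it suffices by linearity to treat the indicator of $\{0,\dots,k-1\}$ for an integer $k\ge1$. In that case the integral equals $\frac12\ln\mu+G(k)+G(\mu k)$, where
$$G(x)=\int_1^x\Bigl(\lfloor\theta\rfloor+\frac12\Bigr)\frac{d\theta}\theta=x-1+\int_1^x\Bigl(\frac12-\theta+\lfloor\theta\rfloor\Bigr)\frac{d\theta}\theta .$$
Split the last integral at the multiples of $1/2$. The pieces alternate in sign and decrease in absolute value, and the first is at most $1/8$. So $G(x)\le x-7/8$. As $\frac12\ln\mu<7/4$, the claim follows.

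Finally, $(1+\mu)/(2\ln\mu)=\kappa$, so (10) is at most $\kappa\sum_jc_j$. ◀

*Proof of Lemma 6.* Put $y_j=r+1-j$ and $a_j=(r+1)!\,(1/y_j-1/y_0)$. This is a profile, and $\sum_ja_j\le(r+1)!\,(1+\ln r)$.

For every $x>0$ we have $(1+x)/2\ge\kappa\ln x$, since the difference is convex and has a double zero at $x=\mu$. For an arc $(i,j)$ we have $y_i\ge2$, and its length divided by $(r+1)!$ is

$$\begin{aligned}
\Bigl(1-\frac{y_j}{y_0}\Bigr)\frac{y_i+y_j-2}{2y_j}
&\ge\Bigl(1-\frac{y_j}{y_0}\Bigr)\Bigl(1-\frac2{y_i}\Bigr)\frac{y_i+y_j}{2y_j}\\
&\ge\kappa\Bigl(1-\frac{y_j}{y_0}\Bigr)\Bigl(1-\frac2{y_i}\Bigr)\ln\frac{y_i}{y_j}\\
&\ge\kappa\int_{y_j}^{y_i}\Bigl(1-\frac y{y_0}-\frac2y\Bigr)\frac{dy}y .
\end{aligned}$$

Along any path from 0 to $r$, the intervals $[y_j,y_i]$ partition $[1,r+1]$. Adding the integrals gives $\Lambda(a)\ge(r+1)!\,\kappa\,(\ln(r+1)-3)$. ◀
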